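# Sublinear-Time Kernel Rényi Entropy for Arbitrary Integer Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entropies of a kernel matrix $K$, and their exponentials, the Vendi scores, measure the diversity of a data set. Computing the entropy of order $p$ amounts to computing $\mathrm{tr}(K^p)$. Existing sublinear-time algorithms with relative error are limited to order $2$. For every fixed integer order $p\ge2$ and any $n$ points in $\mathbb R^d$, we approximate $\mathrm{tr}(K^p)$ within a factor $1\pm\epsilon$ in time $d\,n^{1-1/p+o(1)}/\epsilon^2$. This holds for the Gaussian, Laplacian, exponential and Tanimoto kernels, with no assumption on the data. Up to the factor $n^{o(1)}$, this is the time needed just to read enough points. We also show that no other positive order admits an approximation scheme running in time $n^{1-\Omega(1)}$.

## 1 Introduction

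Evaluating a generative model, curating a training set and comparing learned representations all require a measure of how diverse a collection of high-dimensional points is. Kernel matrices supply such a measure without fitting a density.

Let $K_{ij}=k(x_i,x_j)$ be the kernel matrix of $x_1,\dots,x_n\in\mathbb R^d$, where $k(x,x)=1$. The eigenvalues of $\rho=K/n$ form a probability vector. Its Rényi entropy
$$S_\alpha:=\frac{1}{1-\alpha}\log\mathrm{tr}(\rho^\alpha),\qquad S_1:=-\mathrm{tr}(\rho\log\rho),$$
is the *matrix-based Rényi entropy* [SRP15]. The number $V_\alpha:=e^{S_\alpha}\in[1,n]$ is the *Vendi score* of order $\alpha$ [FD23, PD24]. It counts the effectively distinct points, and higher orders give more weight to large groups of similar points.

These quantities are expensive, since even writing down $K$ takes quadratic time. Order $2$ is an exception. For the Gaussian kernel, $\mathrm{tr}(K^2)$ is the sum of the entries of another Gaussian kernel matrix, and this sum can be approximated in sublinear time [BIMW21, SSX25]. For $p\ge3$, the trace $\mathrm{tr}(K^p)$ is a sum over cycles, and we know of no published sublinear-time algorithm with relative error.

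A natural benchmark is the equality kernel, for which $S_p$ is the Rényi entropy of a histogram. There, counting collisions among $\Theta(n^{1-1/p})$ samples is optimal [BKS01, AOST17]. This leads to the question:

*Can the entropy of a high-dimensional Gaussian kernel matrix be estimated, at every integer order, as quickly as the entropy of a histogram?*

### 1.1 Our Result

The answer is yes, up to a factor $d\,n^{o(1)}$.

**Theorem 1.1** (Informal version of Theorem C.1 and Corollary C.2). *Fix an integer $p\ge2$. For any $n$ points in $\mathbb R^d$ with Gaussian kernel matrix $K$, Algorithm 1 approximates $\mathrm{tr}(K^p)$ within a factor $1\pm\epsilon$ in time*
$$d\,n^{o(1)}\cdot V_p^{1-1/p}/\epsilon^2\ \le\ d\,n^{1-1/p+o(1)}/\epsilon^2 .$$

The time includes all preprocessing, and the algorithm does not need to know $V_p$. Our main interest is $p\ge3$, although the proof also covers $p=2$. The result extends to weighted points and to the entropy of an unknown distribution (Corollary C.3). It also gives the matrix-based mutual information of [SRP15], because an entrywise product of Gaussian kernel matrices is again a Gaussian kernel matrix.

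**Theorem 1.2** (Informal version of Theorem E.1). *For an integer $p\ge2$ and $\epsilon\gg n^{-1/(2p)}$, every algorithm must read $\Omega(n^{1-1/p}/\epsilon^2)$ points. An algorithm that sees only entries of $K$ must read $\Omega(n^{2-2/p})$ entries. For every other order $\alpha>0$ and every $\delta>0$, some constant accuracy requires $\Omega(n^{1-\delta})$ points.*

Thus an approximation scheme with exponent below one exists exactly for the orders $2,3,4,\dots$, and the exponent is $1-1/p$. The lower bounds adapt standard arguments. The new contribution is the algorithm.

### 1.2 Related work

**Kernel entropies.** Dong, Gong, Yu and Li [DGYL23] approximate $S_\alpha$ by stochastic trace estimation, where each matrix-vector product costs $n^2$. The method of [OZJ+24] uses $r$ random Fourier features and estimates $\mathrm{tr}(\rho^p)^{1/p}$ with additive error about $r^{-1/2}$. To turn this into a relative error, one needs $r\approx n^{2-2/p}$ in the worst case. Cycle-sum estimators of spectral moments appear in [LNW14, KV17]. Run on entries of $K$, they are subject to the $n^{2-2/p}$ bound of Theorem 1.2.

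**Kernel matrix algebra.** The closest work is by Backurs, Indyk, Musco and Wagner [BIMW21], who ask which kernel matrix problems benefit from fast density estimation. They approximate the Gaussian kernel sum in time about $d\,n^{0.66}$. Shah, Silwal and Xu [SSX25] improve this to about $d\,n^{0.587}/\epsilon^4$, and show that $\Omega(\sqrt n/\epsilon^2)$ points are needed. The algorithms of [BIK+23] count weighted triangles and approximate spectra, at a cost that depends on a lower bound for the entries of $K$.

**Hashing technique.** Hashing-based kernel estimators were introduced in [CS17]. We borrow subsampled hash tables from [BIW19]. From [CKNS20] we borrow the idea of splitting kernel values into dyadic levels and recovering each level from a subsample. Hash functions with nearly Gaussian collision probabilities go back to [AI06].

**Tensor power method.** Deng, Song and Yin [DSY23] speed up the robust tensor power method of arbitrary order. They replace exact contractions by queries to a randomized data structure that tolerates adaptive queries [CN22]. Following [WA16], they require much tighter control of the noise along the relevant directions than in norm. We similarly control noise along the relevant directions for a different tensor, and we do not rely on their lemmas.

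**Roadmap.** Section 2 explains the ideas and Section 3 sets up the model. Section 4 gives the algorithm and its main guarantee. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Technique Overview

This section ignores factors of $n^{o(1)}$. Put $m=V_p^{1-1/p}$.

**The trace as a contraction.** Let $A_{i_1,\dots,i_p}=K_{i_1i_2}K_{i_2i_3}\cdots K_{i_pi_1}$ and $u=\mathbf 1/n$. Then $\mathrm{tr}(\rho^p)=A(u,\dots,u)$. Replacing each copy of $u$ by an independent sample of $m$ points gives constant relative variance. Evaluating that estimator directly costs at least $m^2$, while our budget is $m$.

**Noise along the relevant directions.** Finding all pairs with kernel value about $\mu$ takes $1/\mu$ hash tables, so we can afford it on only $\mu m$ points. Such heavy thinning ruins the approximation of $K$ in norm. However, the trace sees the noise at a point only through the two rows of $K$ that meet there. If these rows have squared norms at most $b$ and $a$, it suffices to keep the point at rate $\sqrt{ab}$.

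**A data structure for row norms.** Thinning at the uniform rate $\mu$ fails on stars. A single center with $1/\mu^2$ neighbors of kernel value $\mu$ can change the trace by a constant factor. We build a data structure that detects squared row norm $y$ in time $1/y$. It rests on transitivity: two neighbors that both collide with the center also collide with each other. The spectral norm limits how often this happens.

**Strong edges first.** A point between a strong edge $\mu$ and a weak edge $\mu'$ is kept at rate at least $\sqrt{\mu\mu'}$. This is far more than the weak edge can afford. We therefore assemble the cycles from paths, and perform the row-norm checks and edge searches in decreasing order of their values. When a task costs $1/z$ per path, the earlier tasks have already reduced the expected number of paths to $zm$. Every task then costs $m$.

## 3 Preliminary

Let $n\ge2$. The kernel $k$ is positive semidefinite, takes values in $[0,1]$, and satisfies $k(x,x)=1$. We allow any probability vector $u$ on $[n]$. The introduction concerns uniform $u$. Define
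$$\rho:=\mathrm{diag}(u)^{1/2}K\,\mathrm{diag}(u)^{1/2},\qquad Z:=\mathrm{tr}(\rho^p),\qquad m_*:=Z^{-1/p}=V_p^{1-1/p}.$$
Since $\rho$ is positive semidefinite with trace one, $1\le m_*\le n^{1-1/p}$. We write $\|\cdot\|$ for the spectral norm and $C$ for a sufficiently large absolute constant. We work on a real RAM that can sample from standard distributions.

**Definition 3.1** (Hashable instance). An instance is $(\beta,\tau)$-*hashable*, with $\beta\ge1$, if there is a random function $h$ with the following properties:

- The collision probabilities $H_{ij}:=\Pr[h(x_i)=h(x_j)]$ satisfy $K_{ij}/\beta\le H_{ij}\le\beta(K_{ij}+1/n)$.
- Time $\tau$ suffices to draw $x_i$ with $i\sim u$, evaluate $k$, draw $h$, evaluate $h$, or perform a dictionary operation.

**Definition 3.2** (Levels). Let $\Lambda:=\lceil3\log_2n\rceil+2$ and $\mathcal L:=\{1,1/2,\dots,2^{-(\Lambda-1)}\}$. An entry has *level* $\mu\in\mathcal L$ if $\mu/2<K_{ij}\le\mu$. The matrix $K^{[\mu]}$ keeps the entries of level $\mu$ and is zero elsewhere.

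**Definition 3.3** (Scale). A scale $m$ is *valid* if $1\le m\le m_*$. Given $m$, put $\nu:=mu$ and $D:=\mathrm{diag}(\nu)$. For a vector $f$ and a matrix $G$, define
$$\|f\|_\nu:=\|D^{1/2}f\|_2,\qquad\|G\|_\nu:=\|D^{1/2}GD^{1/2}\|.$$

**Definition 3.4** (Samples). A *rate-$r$ sample* consists of $\mathrm{Poisson}(rm)$ independent draws from $u$. The draws are called *items*, and they remain distinct even when they lie at the same point.

The numbers of items at the indices $i$ are independent Poisson variables with means $r\nu_i$. In particular, the expected number of ordered pairs of distinct items at $(i,j)$ is $r^2\nu_i\nu_j$, also when $i=j$.

## 4 Trace Estimation Analysis for General Order $p$

**Algorithm 1** (Main algorithm). Set $T:=\lceil6400\,\Lambda\,8^p/\epsilon^2\rceil$. For $m=1,2,4,\dots$:

1. Run ds.Init$(m)$ from Lemma 4.2.
2. Compute $\sum_\sigma\mathrm{Count}(\sigma)$ over all types $\sigma$, using Algorithm 2. Repeat this $T$ times with the same data structure and otherwise fresh randomness. Let $\widehat F$ be the average.
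3. If $\widehat F\ge2^{-p-1}$, return $\widehat F/m^p$.

Section 4.1 collects the tools. Section 4.2 defines types and the counting procedure.

### 4.1 Useful facts

**Fact 4.1** (Informal version of Fact A.1). *At a valid scale, $\|K\|_\nu\le1$ and $\|H\|_\nu\le2\beta$, and every row of $K$ has $\nu$-norm at most one.*

**Lemma 4.2** (Data structure, proved in Section D.1). *Suppose that:*

- *The instance is $(\beta,\tau)$-hashable.*
- *The scale $m$ is valid.*

*Then there is a randomized data structure with two operations:*

- *Init$(m)$ takes expected time $O(\beta^3\Lambda^2\tau m)$. It implicitly fixes a class $y_j(\mu)\in\mathcal L$, with $y_j(\mu)\ge\mu$, for every $j\in[n]$ and $\mu\in\mathcal L$.*
- *Query$(x_j,\mu,y)$ decides whether $y_j(\mu)=y$, deterministically, in time $O(\beta^3\Lambda\tau/y)$.*

*There is $\Gamma=O(\beta^5\Lambda^3)$, with $\Gamma\ge1$, such that with probability at least $1-1/(100\Lambda)$, for all $j$ and $\mu$,*
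$$\sum_i\nu_i\big(K^{[\mu]}_{ij}\big)^2\le y_j(\mu),\tag{1}$$
$$\sum_i\nu_i\,y_i(\mu)\le\Gamma\mu m.\tag{2}$$

All classes are fixed by Init, so the guarantee holds under adaptive queries.

### 4.2 Accuracy guarantee and counting

Positions $t\in[p]$ are read cyclically, and link $t$ connects position $t$ to position $t+1$.

**Definition 4.3** (Types). A *type* is a sequence $\sigma=(\mu_t,a_t,b_t)_{t\in[p]}$ with entries in $\mathcal L$ and $a_t,b_t\ge\mu_t$. It determines
$$G_t(i,j):=K^{[\mu_t]}_{ij}\cdot\mathbf 1[y_i(\mu_t)=a_t]\cdot\mathbf 1[y_j(\mu_t)=b_t],\qquad F_\sigma:=\mathrm{tr}(DG_1DG_2\cdots DG_p).$$
There are at most $\Lambda^{3p}$ types.

**Definition 4.4** (Sampled graph). For a type $\sigma$, draw independent layers $W_1,\dots,W_p$, where $W_t$ is a sample of rate $\sqrt{b_{t-1}a_t}$. An item of $W_t$ at $i$ and an item of $W_{t+1}$ at $j$ are joined on link $t$, by an independent coin, with probability
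$$G_t(i,j)/\sqrt{a_tb_t}\le1.$$
Let $N_\sigma$ be the number of cycles, that is, of tuples in $W_1\times\dots\times W_p$ that are joined on all $p$ links.

The next procedure counts these cycles without building the whole graph. A coin is flipped when it is first needed and is then remembered.

**Algorithm 2** (Count$(\sigma)$). Draw the layers. Maintain a partition of the positions into cyclic intervals, each with a list of paths. Initially each position $t$ is an interval whose list is $W_t$.

Each link $t$ has the three tasks below. Perform all $3p$ tasks in nonincreasing order of value, placing Join tasks last among ties.

- **Out$(t)$, of value $a_t$.** In the interval ending at $t$, use Query to delete the paths whose last point $i$ has $y_i(\mu_t)\ne a_t$.
- **In$(t)$, of value $b_t$.** In the interval starting at $t+1$, delete the paths whose first point $j$ has $y_j(\mu_t)\ne b_t$.
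- **Join$(t)$, of value $\mu_t$.** If only one interval remains, return the number of its paths whose last and first items are joined on link $t$. Otherwise merge the interval ending at $t$ with the interval starting at $t+1$, as follows.
  - If either list is empty, the new list is empty.
  - Otherwise draw $L:=\lceil Cp\beta\Lambda/\mu_t\rceil$ fresh hash functions. Under each, hash the last points of the left list and the first points of the right list.
  - For each pair of paths that collides at least once, add its concatenation, once, if the two items are joined on link $t$.

A list entry needs to store only its two end items.

**Theorem 4.5.** *Suppose that:*

- *The instance is $(\beta,\tau)$-hashable, and $2\le p\le n$.*
- *The scale $m$ is valid.*
- *The classes are fixed and satisfy Eq. (1) and Eq. (2).*

*Then:*

1. *$\mathbb E[N_\sigma]=F_\sigma$ for every type, and $(1-\frac1{4n})m^pZ\le\sum_\sigma F_\sigma\le m^pZ$.*
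2. *$\mathrm{Var}[N_\sigma]\le2^pF_\sigma$.*
3. *Count$(\sigma)$ takes expected time $O(p^2\beta^8\Lambda^4\tau m)$. It returns $N_\sigma$ except with probability at most $pn^2e^{-Cp\Lambda/2}$.*

## 5 Conclusion

At every fixed integer order $p\ge2$, the Rényi entropy of a Gaussian kernel matrix can be estimated in almost the time it takes to read the necessary points. Geometric access is essential, because reading only entries squares the cost. For the other orders, including $\alpha=1$, we prove only a lower bound, and almost-linear time remains open. Our bound also contains the factor $(\log n)^{O(p)}$, which would have to be reduced for the method to be practical at large orders.

---

# Appendix

**Roadmap.** Section A proves the basic norm bounds. Section B proves Theorem 4.5, and Section C derives the main result from it. Section D constructs the data structure and the hash functions. Section E proves the lower bounds.

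## A Preliminary

**Fact A.1** (Formal version of Fact 4.1). *Suppose that the instance is $(\beta,\tau)$-hashable and $m$ is valid. Then:*

1. *If $0\le G\le K$ entrywise, then $\|G\|_\nu\le m/m_*\le1$.*
2. *If $0\le G\le H$ entrywise, then $\|G\|_\nu\le2\beta$.*
3. *$\sum_i\nu_iK_{ij}^2\le1$ for every $j$.*
4. *For vectors $f,g$ and matrices $M_1,\dots,M_r$, with $r\ge0$,*
$$f^\top DM_1D\cdots M_rDg\le\|f\|_\nu\|g\|_\nu\prod_{s=1}^r\|M_s\|_\nu .$$

*Proof.* If $0\le G\le M$ entrywise, then $|v^\top Gw|\le|v|^\top M|w|$ for all $v,w$. Hence $\|G\|_\nu\le\|M\|_\nu$.

Part 1 follows from $\|K\|_\nu=m\|\rho\|\le mZ^{1/p}$. Part 2 follows from Definition 3.1, Part 1, and $\|\mathbf 1\mathbf 1^\top\|_\nu=m\le n$.

For Part 3, write $K=\Phi^\top\Phi$, where $\Phi$ has unit columns $\phi_j$. The sum equals $\phi_j^\top\Phi D\Phi^\top\phi_j$, and $\|\Phi D\Phi^\top\|=\|K\|_\nu\le1$.

For Part 4, split each $D$ as $D^{1/2}D^{1/2}$ and apply the Cauchy–Schwarz inequality. ∎

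## B More Analysis

Sections B.1, B.2 and B.3 prove the three parts of Theorem 4.5.

### B.1 Part 1 of Theorem 4.5

*Proof.* We have
$$\mathbb E[N_\sigma]=\sum_{i_1,\dots,i_p}\prod_{t=1}^p\sqrt{b_{t-1}a_t}\,\nu_{i_t}\cdot\frac{G_t(i_t,i_{t+1})}{\sqrt{a_tb_t}}=\sum_{i_1,\dots,i_p}\prod_{t=1}^p\nu_{i_t}G_t(i_t,i_{t+1})=F_\sigma,$$
where the first step uses the independence of the layers and coins, the second step cancels the square roots around the cycle, and the last step is Definition 4.3.

Give the tuple $(i_1,\dots,i_p)$ the weight $\prod_t\nu_{i_t}K_{i_ti_{t+1}}$. These weights sum to $m^pZ$. If all $p$ kernel entries exceed $2^{-\Lambda}$, the tuple contributes its weight to exactly one $F_\sigma$. Otherwise it contributes to none. Therefore
$$0\le m^pZ-\sum_\sigma F_\sigma\le p\,2^{-\Lambda}\,\mathbf 1^\top D(KD)^{p-1}\mathbf 1\le p\,2^{-\Lambda}\,m\,(m/m_*)^{p-1}\le\frac{m^pZ}{4n},$$
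where the second step sums over the position of a small entry, the third step uses Fact A.1, and the last step uses $m^pZ=(m/m_*)^p$, $pm_*\le n^2$ and $2^{-\Lambda}\le n^{-3}/4$. ∎

### B.2 Part 2 of Theorem 4.5

**Claim B.1.** *Let $s,s+1,\dots,t$ be at least two and at most $p$ consecutive links. Then, for all $i,j$,*
$$(G_sDG_{s+1}\cdots DG_t)_{ij}\le\sqrt{a_sb_t}.$$

*Proof.* Let $f$ be row $i$ of $G_s$ and $g$ be column $j$ of $G_t$. Either $f=0$ or $y_i(\mu_s)=a_s$. In the second case Eq. (1) applies, so $\|f\|_\nu^2\le a_s$ in both cases. Likewise $\|g\|_\nu^2\le b_t$. Each matrix between $G_s$ and $G_t$ has $\nu$-norm at most one. Now apply Part 4 of Fact A.1. ∎

*Proof of Part 2.* For $I\subseteq[p]$, let $E_I$ be the expected number of ordered pairs of cycles that use the same item exactly at the positions in $I$. Then $\mathbb E[N_\sigma^2]=\sum_IE_I$. The formula for pairs of distinct items in Section 3 gives $E_\emptyset=F_\sigma^2$.

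Let $I\ne\emptyset$. The positions in $I$ cut the cycle into arcs. If $|I|=1$, there is one arc with $p$ links. We write $E_I$ as a sum over the indices $(i_1,\dots,i_p)$ of the first cycle. Each term is $\prod_t\nu_{i_t}G_t(i_t,i_{t+1})$ times one factor per arc, which accounts for the second cycle.

On an arc with one link, the two cycles share both items and hence the coin. The factor is one.

Now take an arc with links $s,\dots,t$, at least two in number. Every edge of the second cycle on this arc has an item that the first cycle does not use, so all its coins are new. Summing over the interior indices, the factor is
$$\frac{\prod_{r=s+1}^{t}\sqrt{b_{r-1}a_r}}{\prod_{r=s}^{t}\sqrt{a_rb_r}}\,(G_sD\cdots DG_t)_{i_si_{t+1}}=\frac{(G_sD\cdots DG_t)_{i_si_{t+1}}}{\sqrt{a_sb_t}}\le1,$$
where the first step cancels the interior rates and the second step is Claim B.1.

Thus $E_I\le F_\sigma$ for each of the $2^p-1$ nonempty sets $I$, which proves the bound. ∎

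### B.3 Part 3 of Theorem 4.5

The order of the tasks depends only on $\sigma$. Since $a_t,b_t\ge\mu_t$, both checks of a link precede its Join. Call a link *open* until its Join has been performed.

The *ideal list* of an interval contains all paths of the sampled graph across that interval whose ends pass the checks performed so far. The actual list is always contained in the ideal list. The two are equal as long as no Join has missed an edge.

For an open link $t$, define
$$f_t(i):=\begin{cases}\sqrt{a_t}&\text{before Out}(t),\\ \sqrt{a_t}\,\mathbf 1[y_i(\mu_t)=a_t]&\text{after Out}(t).\end{cases}$$
Define $g_t$ in the same way from $b_t$ and In$(t)$. All entries of these vectors lie in $[0,1]$.

**Claim B.2.** *Suppose that the next task has value $z$. Then every open link $t$ satisfies $\|f_t\|_\nu^2\le\Gamma zm$ and $\|g_t\|_\nu^2\le\Gamma zm$.*

*Proof.* Every task not yet performed has value at most $z$. Before Out$(t)$, this gives $\|f_t\|_\nu^2=a_tm\le zm$. After Out$(t)$, we have
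$$\|f_t\|_\nu^2\le\sum_i\nu_iy_i(\mu_t)\le\Gamma\mu_tm\le\Gamma zm,$$
where the first step uses the definition of $f_t$, the second step is Eq. (2), and the last step holds because Join$(t)$ is still pending. The proof for $g_t$ is identical. ∎

**Claim B.3.** *Suppose that the next task has value $z$. Then:*

1. *Every ideal list has expected size at most $\Gamma zm$.*
2. *If the task merges two intervals, the expected number of pairs from their ideal lists that collide under one fresh hash function is at most $2\beta\Gamma zm$.*

*Proof.* For the interval of positions $s,\dots,t$, let $P_{s,t}:=DG_sD\cdots G_{t-1}D$, with $P_{t,t}=D$. The interior rates cancel as in Section B.1. So the expected number of paths from $i$ to $j$ in its ideal list is
$$g_{s-1}(i)\,P_{s,t}(i,j)\,f_t(j).$$
The links $s-1$ and $t$ are open. Summing over $i,j$ and applying Fact A.1 and Claim B.2 gives the first bound.

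For the second bound, let the intervals be $s,\dots,t$ and $t+1,\dots,t'$. Their ideal lists depend on disjoint layers and coins. They are therefore independent of each other and of the hash function. Put $H':=\mathrm{diag}(f_t)\,H\,\mathrm{diag}(g_t)$. The expected number of colliding pairs is
$$g_{s-1}^\top P_{s,t}\,H'\,P_{t+1,t'}\,f_{t'}\le\|g_{s-1}\|_\nu\|H'\|_\nu\|f_{t'}\|_\nu\le2\beta\Gamma zm,$$
where the first step uses Parts 1 and 4 of Fact A.1, and the second step uses $0\le H'\le H$, Part 2 of Fact A.1, and Claim B.2. ∎

*Proof of Part 3.* All rates are at most one, so drawing the layers takes expected time $O(p\tau m)$. By Claim B.3 and Lemma 4.2, a check of value $z$ takes expected time
$$\Gamma zm\cdot O(\beta^3\Lambda\tau/z)=O(\beta^8\Lambda^4\tau m).$$

A merging Join of value $z$ draws hash functions only when its lists are nonempty. The cost of drawing them is thus covered by the cost of evaluating them. Hashing the lists and examining all collisions takes expected time
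$$O(L\cdot\beta\Gamma zm\cdot\tau)=O(p\beta^7\Lambda^4\tau m).$$
The final Join takes expected time $O(\Gamma m\tau)$. Adding over the $3p$ tasks proves the time bound.

Finally, a pair of points at level $\mu_t$ has $H_{ij}\ge\mu_t/(2\beta)$. It is missed by all $L$ hash functions with probability at most $e^{-Cp\Lambda/2}$. A union bound over $n^2$ pairs and $p$ links finishes the proof. ∎

## C Combine

**Theorem C.1** (Formal version of Theorem 1.1). *Suppose that:*

- *The instance is $(\beta,\tau)$-hashable.*
- *The order $p$ is an integer with $2\le p\le n$.*
- *The accuracy satisfies $1/n\le\epsilon<1$.*

*Then, with probability at least $9/10$, Algorithm 1 returns a number in $[(1-\epsilon)Z,(1+\epsilon)Z]$ within time*
$$2^{O(p)}\,\beta^8\,\Lambda^{3p+5}\,\tau\cdot V_p^{1-1/p}/\epsilon^2 .$$

*Proof.* Consider a round with a valid scale, and put $F:=m^pZ\le1$. We bound three failure events.

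First, Eq. (1) or Eq. (2) fails with probability at most $1/(100\Lambda)$. Condition on classes that satisfy both.

Second, the round makes at most $T\Lambda^{3p}=2^{O(p\Lambda)}$ calls to Count. For large $C$, Part 3 of Theorem 4.5 shows that they are all correct except with probability $1/(100\Lambda)$.

Third, the counts for different types are independent. Parts 1 and 2 of Theorem 4.5 give $\mathrm{Var}[\sum_\sigma N_\sigma]\le2^p$. By Chebyshev's inequality, the average of $T$ copies is more than $\epsilon2^{-p}/8$ from its mean with probability at most
$$\frac{64\cdot8^p}{T\epsilon^2}\le\frac1{100\Lambda}.$$

Outside these events, Part 1 of Theorem 4.5 and $\epsilon\ge1/n$ give
$$|\widehat F-F|\le\epsilon F/4+\epsilon2^{-p}/8.\tag{3}$$

If $\widehat F<2^{-p-1}$, Eq. (3) gives $\frac34F<\frac58\,2^{-p}$. Hence $F<2^{-p}$, and the next scale $2m$ is valid.

If $\widehat F\ge2^{-p-1}$, Eq. (3) gives $\frac54F\ge\frac38\,2^{-p}$, so $2^{-p}\le\frac{10}3F$. Substituting this into Eq. (3) yields $|\widehat F-F|\le\epsilon F$, and the output is correct.

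The first scale is valid, and there are at most $\Lambda$ valid powers of two. So with probability at least $0.97$, the algorithm stops at a valid scale with a correct answer.

The valid powers of two sum to at most $2m_*$. Count the time of Init at valid scales, and the time of Count at valid scales where Eq. (1) and Eq. (2) hold. Its expectation is $O(T\Lambda^{3p}\cdot p^2\beta^8\Lambda^4\tau m_*)$. By Markov's inequality it exceeds $100$ times its expectation with probability at most $0.01$. ∎

**Corollary C.2.** *Fix $p$, and suppose that a point can be drawn from $u$ in time $O(d)$, as it can for uniform $u$. For the Gaussian, exponential and rational quadratic kernels, the time in Theorem C.1 is $d\,n^{o(1)}V_p^{1-1/p}/\epsilon^2$. For the Laplacian and Tanimoto kernels, $n^{o(1)}$ can be replaced by $\mathrm{polylog}(n)$.*

*Proof.* Combine Theorem C.1 with Lemma D.2. ∎

**Corollary C.3** (Unknown distribution). *Suppose that:*

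- *The order $p\ge2$ is fixed, and $\phi$ is the feature map of a kernel from Corollary C.2.*
- *We can draw independent samples from a distribution $P$. Let $\Sigma:=\mathbb E_{x\sim P}[\phi(x)\otimes\phi(x)]$.*
- *We know an upper bound $V$ on $\mathrm{tr}(\Sigma^p)^{1/(1-p)}$.*

*Then $\mathrm{tr}(\Sigma^p)$ can be approximated within $1\pm\epsilon$, with probability at least $4/5$, in time $d\,V^{1-1/p}\epsilon^{-2}(V/\epsilon)^{o(1)}$.*

*Proof.* Let $\Sigma_n$ be the empirical operator of $n=\lceil(100pV/\epsilon)^2\rceil$ samples. It has the same nonzero eigenvalues as $K/n$. In Schatten norms, $\mathbb E\|\Sigma_n-\Sigma\|_2^2\le1/n$. So with probability at least $0.99$,
$$\|\Sigma_n-\Sigma\|_p\le\frac{10}{\sqrt n}\le\frac{\epsilon}{10p}\|\Sigma\|_p,$$
where the first step uses $p\ge2$ and Markov's inequality, and the second step uses $\|\Sigma\|_p\ge1/V$. The two traces then agree within $1\pm\epsilon/5$. Run Algorithm 1 with accuracy $\epsilon/2$, drawing $x_i$ from $P$ only when the index $i$ is first requested. ∎

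## D Fast Hashing Data Structure

### D.1 Proof of Lemma 4.2

**Construction.** Let $R:=\lceil C\beta^3\Lambda\rceil$. For each $y\in\mathcal L$ and $s\in[R]$, draw a rate-one sample and send each item to one of $1/y$ tables uniformly at random. Each table has its own independent hash function and stores the size of each bucket. Only nonempty tables are created, which gives the stated time for Init. The contents of the tables are independent rate-$y$ samples.

Let $X_j^{y,s}$ be the total number of items that collide with $x_j$ in these $1/y$ tables. Say that $(j,\mu)$ *passes at $y$* if
$$\max_{s\in[R]}X_j^{y,s}\ge\frac{y}{8\beta\mu}.$$
Define $y_j(\mu)$ as the largest $y\ge\mu$ in $\mathcal L$ at which $(j,\mu)$ passes, or as $\mu$ if there is none.

To decide whether $y_j(\mu)=y$, it suffices to run the tests at all $y'\ge y$. This visits at most $2R/y$ tables, which gives the stated time for Query.

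**Proof of Eq. (1).** Fix $j$ and $\mu$. Let $B:=\{i:K_{ij}\text{ has level }\mu\}$ and $w:=\sum_{i\in B}\nu_i$. By Part 3 of Fact A.1, the left side of Eq. (1) is at most $\min(1,\mu^2w)$. If $\mu w\le1$, this is at most $\mu$ and we are done.

Otherwise, let $y$ be the smallest element of $\mathcal L$ with $y\ge\min(1,\mu^2w)$. Then $\mu\le y\le2\mu^2w$, and it suffices to show that $(j,\mu)$ passes at $y$.

Fix $s$, and let $X\le X_j^{y,s}$ count only the items located in $B$. Then
$$\mathbb E[X]=\sum_{i\in B}\nu_iH_{ij}\ge\frac{\mu w}{2\beta}.$$
Given the hash functions, $X$ is Poisson, and its mean is a sum of $1/y$ independent terms. Thus
$$\begin{aligned}\mathrm{Var}[X]&\le\mathbb E[X]+y\sum_{i,i'\in B}\nu_i\nu_{i'}\Pr[h(x_i)=h(x_j)=h(x_{i'})]\\&\le\mathbb E[X]+y\sum_{i,i'\in B}\nu_i\nu_{i'}H_{ii'}\\&\le\mathbb E[X]+2\beta yw\\&\le18\beta^3\,\mathbb E[X]^2,\end{aligned}$$
where the first step uses the law of total variance, the second step uses transitivity of collisions, the third step uses Fact A.1, and the last step uses $\mu w>1$, $y\le2\mu^2w$ and the lower bound on $\mathbb E[X]$.

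By the Paley–Zygmund inequality, $X\ge\mathbb E[X]/2$ with probability at least $1/(76\beta^3)$. Moreover,
$$\mathbb E[X]/2\ge\frac{\mu w}{4\beta}\ge\frac y{8\beta\mu}.$$
So all $R$ repetitions fail with probability at most $e^{-C\Lambda/76}$. For large $C$, the union bound over the $n\Lambda$ pairs $(j,\mu)$ is at most $1/(200\Lambda)$.

**Proof of Eq. (2).** Let $Y:=\sum_j\nu_j\sum_{y,s}X_j^{y,s}$. The definition of the classes gives $y_j(\mu)\le\mu\,(1+8\beta\sum_{y,s}X_j^{y,s})$. Hence, for every $\mu$,
$$\sum_j\nu_jy_j(\mu)\le\mu\,(m+8\beta Y).$$
By Fact A.1, $\mathbb E[Y]=\Lambda R\,\nu^\top H\nu\le2\beta\Lambda Rm$. Markov's inequality gives $Y\le400\beta\Lambda^2Rm$ except with probability $1/(200\Lambda)$. Take $\Gamma:=1+3200\beta^2\Lambda^2R$. ∎

### D.2 Hash functions

The next lemma is known in substance [AI06, RR07, CS17]. We include a proof of the form we need.

**Lemma D.2.** *Suppose that a point can be drawn from $u$ in time $O(d)$. Then:*

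1. *The Laplacian kernel $e^{-\|x-x'\|_1}$ and the Tanimoto kernel on nonzero binary vectors are hashable with $\beta=1$ and $\tau=d\,\mathrm{polylog}(n)$.*
2. *The Gaussian kernel $e^{-\|x-x'\|_2^2}$, the exponential kernel $e^{-\|x-x'\|_2}$ and the rational quadratic kernels $(1+\|x-x'\|_2^2)^{-b}$ are hashable with $\beta=n^{o(1)}$ and $\tau=d\,n^{o(1)}$.*

*Proof.* For Part 1, random binning [RR07] and MinHash [Bro97] have collision probabilities exactly equal to these two kernels.

For Part 2, we start with the Gaussian kernel. We may assume that $n$ is large, since a constant hash function works with $\beta=n$. Put
$$\kappa:=\lceil\ln^{3/5}n\rceil,\qquad w:=\sqrt\kappa,\qquad s:=\kappa^2/4,\qquad M:=\lceil4s^2\ln n\rceil.$$

*Mapping to the sphere.* Draw $\omega_1,\dots,\omega_M\sim\mathcal N(0,\frac2sI)$ and map $x$ to the unit vector
$$\psi(x):=M^{-1/2}\big(\cos\langle\omega_a,x\rangle,\ \sin\langle\omega_a,x\rangle\big)_{a\le M}.$$
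Fix two points at distance $r$, and let $c$ be the inner product of their images. By Hoeffding's inequality, except with probability $1/n$,
$$|c-e^{-r^2/s}|\le1/s.\tag{4}$$
Condition on a map $\psi$ that satisfies Eq. (4). In particular, $c\ge-1/2$.

*One hash.* Draw an infinite sequence of standard Gaussian vectors $g_a$, and label $x$ by the first $a$ with $\langle g_a,\psi(x)\rangle\ge w$. Let $X,X'$ be standard normal variables with correlation $c$. The collision probability is
$$\Pr[\min(X,X')\ge w]\,/\,\Pr[\max(X,X')\ge w].$$
The denominator is $\Theta(w^{-1}e^{-w^2/2})$. The numerator is at most $\Pr[X+X'\ge2w]\le e^{-w^2/(1+c)}$.

For a lower bound, write $X,X'=\gamma U\pm\sqrt{1-\gamma^2}\,U'$, with independent standard normals $U,U'$ and $\gamma=\sqrt{(1+c)/2}\ge1/2$. Both variables are at least $w$ when $|U'|\le1/w$ and $U\ge(w+1/w)/\gamma$. This has probability $\Omega(w^{-2}e^{-w^2/(1+c)})$. The collision probability is therefore
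$$w^{\pm O(1)}\exp\Big(-\frac{w^2}2\cdot\frac{1-c}{1+c}\Big).$$

*Concatenation.* Concatenate $\kappa$ independent such labels. Since $\kappa w^2/2=2s$, Eq. (4) shows that the collision probability becomes
$$\exp\big(-2s\tanh(r^2/(2s))\pm O(\kappa\log\kappa)\big).$$
We have $r^2-r^6/(12s^2)\le2s\tanh(r^2/(2s))\le r^2$, and $r^6/s^2=O(\kappa)$ when $r^2\le\ln n$. For larger $r$ we use the monotonicity of $\tanh$. Thus the collision probability lies between $e^{-r^2}/\beta_0$ and $\beta_0\max(e^{-r^2},1/n)$, where $\beta_0=e^{O(\kappa\log\kappa)}$.

*Truncation.* Keep only the first $\lceil2\ln n/\Pr[X\ge w]\rceil=e^{O(\kappa)}$ vectors of each sequence, and use the label $0$ if none succeeds. This preserves every collision and adds at most $2\kappa/n^2$ to the collision probability. After accounting for the failure of Eq. (4), Definition 3.1 holds with $\beta=O(\beta_0)$ and $\tau=d\,n^{o(1)}$.

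The other two kernels have the form $\mathbb E_\xi[e^{-\xi r^2}]$. For the exponential kernel, $\xi=1/(2g^2)$ with $g$ standard normal. For the rational quadratic kernel, $\xi\sim\mathrm{Gamma}(b,1)$. Draw $\xi$ and apply the Gaussian hash to $\sqrt\xi\,x$. The inequalities of Definition 3.1 are preserved by averaging over $\xi$. ∎

## E Lower Bounds

Part 1 below is the standard planted-cluster argument [BKS01, BIMW21, SSX25]. Part 3 uses moment matching, as in [RRSS09, AOST17].

**Theorem E.1** (Formal version of Theorem 1.2). *Consider the Gaussian kernel with uniform weights, and adaptive randomized algorithms that succeed with probability $2/3$.*

1. *Let $p\ge2$ be an integer, $\epsilon\le1/20$ and $n^{1/p}\ge C/\epsilon^2$. Approximating $\mathrm{tr}(K^p)$ within $1\pm\epsilon$ requires reading $\Omega(n^{1-1/p}/\epsilon^2)$ points.*
2. *Fix an integer $p\ge2$. An algorithm that only queries entries of $K$ needs $\Omega(n^{2-2/p})$ queries, even for $\epsilon=1/2$.*
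3. *Let $\alpha>0$ with $\alpha\notin\{2,3,\dots\}$, and let $\delta>0$. There is $\epsilon>0$ such that, for infinitely many $n$, estimating $S_\alpha$ within $\pm\epsilon$ requires reading $\Omega(n^{1-\delta})$ points.*

*Proof.* Every instance consists of groups of coincident points at widely separated locations. As the separation grows, the nonzero eigenvalues of $K$ tend to the group sizes. By continuity, we may compute with the group sizes.

**Proof of Part 1.** Let $s:=n^{1/p}$, $\pi_0:=s/n$ and $\pi_1:=(1+20\epsilon)\pi_0$. In instance $b\in\{0,1\}$, each point independently lies at the origin with probability $\pi_b$, and otherwise at its own fixed location. If $B$ points lie at the origin, the trace is $B^p+n-B$.

By Chebyshev's inequality, with probability at least $0.99$ we have $B\le(1+\epsilon)s$ in instance $0$, and $(1+18\epsilon)s\le B\le\epsilon n$ in instance $1$. Put $w:=(1+\epsilon)^p$. The trace is then at most $(w+1)n$ in instance $0$, and at least $((1+16\epsilon)w+1-\epsilon)n$ in instance $1$. The ratio is at least $1+7\epsilon$, so the algorithm distinguishes the two instances.

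Each newly read point contributes $O(\epsilon^2\pi_0)$ to the Kullback–Leibler divergence between the transcripts. Pinsker's inequality forces $\Omega(1/(\epsilon^2\pi_0))$ reads.

**Proof of Part 2.** Place the points at the vertices of a large regular simplex, so that the trace is $n$. In a second instance, move a uniformly random set of $s=\lceil(4n)^{1/p}\rceil$ points onto one of its members. The trace is now at least $4n$, and only the entries inside this set have changed.

Fix the algorithm's randomness and the $q$ queries it makes on the first instance. One of them hits a changed entry with probability at most $qs^2/n^2$. Hence $q=\Omega(n^2/s^2)$.

**Proof of Part 3.** Fix an integer $J\ge\max(2,1/\delta)$. Gadget $b\in\{0,1\}$ has $\binom Jj$ groups of size $j+1$ for each $j\in\{0,\dots,J\}$ with $j\equiv b\pmod2$. The $J$-th finite difference annihilates polynomials of degree below $J$. So the group sizes of the two gadgets have equal power sums of degrees $0,\dots,J-1$. In particular, both gadgets have the same number of groups and the same number $g$ of points.

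Let $\varphi(t)=t^\alpha$, or $\varphi(t)=t\log t$ if $\alpha=1$. By the mean value theorem for finite differences, there is $\zeta\in(1,J+1)$ with
$$\sum_{j=0}^J(-1)^{J-j}\binom Jj\varphi(j+1)=\varphi^{(J)}(\zeta)\ne0.$$

For $n$ divisible by $g$, instance $b$ consists of $n/g$ copies of gadget $b$. The values of $S_\alpha$ in the two instances differ by a nonzero constant that does not depend on $n$. Choose $\epsilon$ below a third of this gap.

Give each copy its own fixed set of locations, and assign these locations to its groups at random. Then shuffle all indices. The algorithm now sees a uniform sample without replacement, and the sequence of copies it visits has the same law in both instances.

Suppose a copy receives $r<J$ reads. Consider an equality pattern among these reads, with blocks of sizes $r_1,\dots,r_c$. Its probability is
$$\frac1{(g)_r}\sum_{\text{distinct groups }B_1,\dots,B_c}\ \prod_{a=1}^c(|B_a|)_{r_a},$$
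where $(\cdot)_r$ is the falling factorial. By inclusion–exclusion, the sum is a polynomial in the power sums of degree at most $r$. It is therefore equal for the two gadgets. Given the pattern, the observed locations are uniformly random and distinct in both cases.

The views can thus be coupled to agree unless some copy receives at least $J$ reads. With $q$ reads, this has probability at most $(n/g)\binom gJ(q/n)^J$. Hence $q=\Omega(n^{1-1/J})=\Omega(n^{1-\delta})$. ∎
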